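# OPTIMALITY CONDITIONS WITHOUT CONSTRAINT QUALIFICATION AT ALMOST EVERY LEVEL FOR ELLIPTIC BOUNDARY CONTROL PROBLEMS WITH ANALYTIC STATE CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of the equation $-\Delta y+y=0$ on a subanalytic Lipschitz domain through a nonlinear boundary condition that is strongly monotone in the control. There are pointwise bounds on the control and any finite number of equality and inequality constraints on the state. The equality constraints are built from domain and boundary integrals with analytic integrands and from smooth functions of point values. No constraint qualification is assumed. For almost every choice of the constraint levels and of one parameter in the control bounds, every local solution in the $L^1$ sense has a Lagrange multiplier. For almost every level, a single multiplier satisfies the second order necessary condition on the whole critical cone, provided the control bounds are inactive on some open part of the boundary. This proviso is removed for standard problems with a Tikhonov term. Both theorems fail for integrands of class $C^\infty$.

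**Key words.** Boundary control, state constraints, constraint qualification, second order conditions, Sard's theorem, singular solutions

**AMS subject classifications.** 49K20, 35J25, 90C31, 35R30

## 1. Introduction

Casas and Tröltzsch [10] derived first and second order necessary conditions for elliptic boundary control problems with finitely many state constraints. Their theorems require the gradients of the active constraints to be linearly independent on the set where the optimal control stays away from its bounds. They point out that this assumption is hard to verify, because it involves the unknown solution and its active set. Later second order theories keep an assumption of this kind [8], [9], [25]. Without one, multipliers may not exist. Under the weaker condition of Mangasarian and Fromovitz they exist, but none of them need satisfy the second order condition in all critical directions [4].

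In finite dimension such failures are exceptional. For smooth data, Sard's theorem gives linear independence for almost every right hand side of the constraints; see Spingarn and Rockafellar [24]. In infinite dimension Sard's theorem is false, even for cubic polynomials (Kupka [19]; see also [6], [20]). It has recently been shown to fail for the endpoint maps of smooth control systems [21], [26].

For inequality constraints there is a substitute. The optimal value is monotone in the right hand side, and this yields multipliers at almost every level (Clarke [12], Bonnans and Casas [7]). The argument does not apply to equality constraints. For ordinary differential equations the corresponding question is the minimizing Sard problem; see Agrachev [1, Problem III] and Rifford [23]. We know of no published result of this type for elliptic problems with several nonlinear integral equality constraints.

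We treat the problem of [10] with any number of equality constraints of the three types considered there. The integrands in these constraints are analytic, and the functions of point values are of class $C^\infty$. The domain is subanalytic, the boundary condition is strongly monotone in the control, and local optimality is understood in $L^1$. The cost and the inequality constraints need only be of class $C^2$. We prove the following.

- For almost all levels and almost all values of a parameter widening the control bounds, every local solution has a Lagrange multiplier (Theorem 5.2).
- For fixed bounds and almost all levels, one multiplier satisfies the second order condition of [10] in all critical directions. This holds at every local solution whose bounds are inactive on some open part of the boundary (Theorem 6.2). For standard problems with a Tikhonov term and almost all bounds, nothing has to be assumed about the solution (Corollary 6.3).
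- Both statements are false for $C^\infty$ integrands, already for two equality constraints and global solutions (Theorem 7.1).

We do not prove that the gradients are independent at almost every level. Instead we show that dependence does no harm. If a combination of the equality constraints has zero derivative, its second derivative is, up to finite rank, a form $\int z^2\,d\mu$ on the solutions of the linearized equation. As in inverse boundary value problems, this form has infinite rank unless $\mu=0$. States with $\mu=0$ satisfy a pointwise analytic equation and account for a null set of levels. At all other states, second order variations of the control fill an open cone of levels, and this restores the missing monotonicity of the optimal value.

Several ideas are borrowed. Singular solutions are used as in the boundary determination results of Kohn and Vogelius [18] and Alessandrini [3]. The second order open mapping argument is Avakov's 2-regularity [5]. Second order variations have been combined with regularity properties of value functions in sub-Riemannian geometry [2], [23].

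Sections 2 and 3 describe the state equation and the control problem. Section 4 analyzes degenerate equality constraints. The optimality conditions are proved in sections 5 and 6, and section 7 contains the counterexample.

## 2. State Equation

Let $\Omega\subset\mathbb R^n$, $n\ge2$, be a bounded connected open set with Lipschitz boundary $\Gamma$. We assume that $\Omega$ is subanalytic. Lipschitz polyhedra and domains with analytic boundary are examples. Up to a closed set of dimension at most $n-2$, $\Gamma$ is then a disjoint union of finitely many *faces* $D_1,\dots,D_{l_0}$. Each face is a connected subanalytic analytic hypersurface, relatively open in $\Gamma$. We put $D_0=\Omega$. We write $\sigma_0$ for Lebesgue measure on $D_0$ and $\sigma_l$ for surface measure on $D_l$, $l\geq 1$.

The state $y_u$ associated with $u\in L^\infty(\Gamma)$ solves

$$-\Delta y+y=0\ \text{ in }\Omega,\qquad \partial_\nu y=b(x,y,u)\ \text{ on }\Gamma. \tag{2.1}$$

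The function $b$ is measurable in $x$ and of class $C^2$ in $(y,u)$. It satisfies $b_y\le0$ and $b(\cdot,0,0)\in L^p(\Gamma)$ for some $p\in(n-1,\infty)$. For every $M$ there is $C_M$ such that

$$\sum_{1\le i+j\le2}|\partial_y^i\partial_u^jb|\le C_M,\qquad |b_u|\ge 1/C_M\qquad\text{for }|y|,|u|\le M\text{ and a.e. }x. \tag{2.2}$$

Among the assumptions on $b$, only the lower bound for $|b_u|$ is additional to those of [10].

**LEMMA 2.1.** *For $\beta\in L^\infty(\Gamma)$, $\beta\le0$, and $\psi\in L^p(\Gamma)$, the problem $-\Delta z+z=0$, $\partial_\nu z-\beta z=\psi$ has a unique solution in $H^1(\Omega)\cap C(\bar\Omega)$. It satisfies $\|z\|_\infty\le C\|\psi\|_{L^p(\Gamma)}$, with $C$ independent of $\beta$.*

*The map $u\mapsto y_u$ is of class $C^2$ from $L^\infty(\Gamma)$ to $H^1(\Omega)\cap C(\bar\Omega)$. It takes bounded sets to bounded subsets of a Hölder space $C^\alpha(\bar\Omega)$. Its derivative $z_h$ in the direction $h$ solves*

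$$-\Delta z_h+z_h=0,\qquad \partial_\nu z_h-\beta z_h=\gamma h, \tag{2.3}$$

*where $\beta=b_y(\cdot,y_u,u)$ and $\gamma=b_u(\cdot,y_u,u)$.*

See [10, section 2]. Subtracting two state equations shows that $u\mapsto y_u\in C(\bar\Omega)$ is also continuous for the $L^1$ norm on bounded subsets of $L^\infty(\Gamma)$.

Let $Y\subset C(\bar\Omega)$ be the closed subspace of solutions of $-\Delta z+z=0$ in $\Omega$. Let $Y_0\subset Y$ consist of those that extend to solutions in a neighborhood of $\bar\Omega$.

**LEMMA 2.2.** *The space $Y_0$ is dense in $Y$. For every control $u$, each element of $Y_0$ equals $z_h$ for some $h\in L^\infty(\Gamma)$.*

*Proof.* By the maximum principle it suffices to approximate those $z\in Y$ whose trace is the restriction of some $\psi\in C^\infty(\mathbb R^n)$. Solve the Dirichlet problem with data $\psi$ in the $\epsilon$-neighborhood of $\Omega$. For small $\epsilon$ these neighborhoods satisfy a uniform exterior cone condition. Hence the solutions attain their boundary values with a common modulus of continuity [17, Theorem 8.27]. They therefore converge to $z$ uniformly on $\Gamma$, and thus on $\bar\Omega$. For the second assertion take $h=(\partial_\nu z-\beta z)/\gamma$. □

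## 3. The Control Problem

The cost functional is

$$J(u)=\int_\Omega f(x,y_u)\,dx+\int_\Gamma g(x,y_u,u)\,dS.$$

Here $f$ and $g$ are measurable in $x$ and of class $C^2$ in the other variables. When those variables range over a bounded set, $f$, $g$ and their derivatives up to order two are bounded by integrable functions of $x$.

Let $F_1,\dots,F_m:C(\bar\Omega)\to\mathbb R$ be of class $C^2$. Put $G_j(u)=F_j(y_u)$ and $G=(G_1,\dots,G_m)$. Given $u_a\le u_b$ in $L^\infty(\Gamma)$ and $t>0$, set

$$U_t=\{u\in L^\infty(\Gamma):u_a-t\le u\le u_b+t\text{ a.e.}\}.$$

For $c\in\mathbb R^m$ we consider

$$(\mathrm P_{c,t})\quad\begin{cases}\text{Minimize }J(u),\quad u\in U_t,\\ G_j(u)=c_j,\quad 1\le j\le k,\\ G_j(u)\le c_j,\quad k<j\le m.\end{cases}$$

We write $F^e=(F_1,\dots,F_k)$, $E=(G_1,\dots,G_k)$ and $c^e=(c_1,\dots,c_k)$. Throughout sections 4 to 6 we assume the following.

**(A)** *The equality constraints have the form*

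$$F^e(y)=\sum_{l=0}^{l_0}\int_{D_l}a_l(x,y(x))\,d\sigma_l+\theta(\ell y).$$

*Here $a_l$ is an $\mathbb R^k$-valued real analytic function in a neighborhood of $\bar D_l\times\mathbb R$, the map $\ell:C(\bar\Omega)\to\mathbb R^N$ is linear and bounded, and $\theta\in C^\infty(\mathbb R^N,\mathbb R^k)$.*

EXAMPLE 1. Constraints $\int_\Omega f_j(x,y)\,dx=c_j$ and $\int_\Gamma f_j(x,y)\,dS=c_j$ satisfy (A) if the integrands are analytic up to the boundary. For instance, one may prescribe any finite number of moments $\int_\Omega y^j\,dx$.

EXAMPLE 2. Constraints $f_j(y(x_j))=c_j$ with $f_j\in C^\infty(\mathbb R)$ and $x_j\in\bar\Omega$ satisfy (A). So does $\int_\Omega(y-y_d)^2dx=c_j$ for any $y_d\in L^2(\Omega)$, since the linear term can be put into $\ell$. All these constraints may be combined.

The functionals $J$ and $G_j$ are of class $C^2$ on $L^\infty(\Gamma)$ [10, Theorems 3.1 and 3.2]. For $\lambda\in\mathbb R^m$ let $\mathcal L_\lambda=J+\lambda\cdot G$. The adjoint state $\varphi\in W^{1,s}(\Omega)$, $s<n/(n-1)$, solves

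$$-\Delta\varphi+\varphi=f_y+\sum_j\lambda_jF_j'(y_u)|_\Omega,\qquad \partial_\nu\varphi=b_y\varphi+g_y+\sum_j\lambda_jF_j'(y_u)|_\Gamma. \tag{3.1}$$

With $H=g+\varphi b$, the same theorems give

$$\mathcal L_\lambda'(u)h=\int_\Gamma H_uh\,dS, \tag{3.2}$$

$$\mathcal L_\lambda''(u)h^2=\int_\Omega f_{yy}z_h^2\,dx+\int_\Gamma(H_{yy}z_h^2+2H_{yu}z_hh+H_{uu}h^2)\,dS+\sum_j\lambda_jF_j''(y_u)z_h^2. \tag{3.3}$$

All coefficients in these integrals are integrable. Thus both expressions are continuous when $h$ converges boundedly almost everywhere.

A *Lagrange multiplier* at a feasible control $\bar u$ is a vector $\lambda\in\mathbb R^m$ such that

$$\lambda_j\ge0,\quad \lambda_j(G_j(\bar u)-c_j)=0\quad(j>k),\qquad \mathcal L_\lambda'(\bar u)(u-\bar u)\ge0\quad\forall u\in U_t. \tag{3.4}$$

A *local solution* is a feasible control that minimizes $J$ among the feasible controls in an $L^1(\Gamma)$-neighborhood. Every $L^r$ norm with $r<\infty$ gives the same notion. It includes global solutions, but it is more restrictive than the $L^\infty$ notion used in [10].

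Fix a countable base $\{B_i\}$ of open subsets of $L^1(\Gamma)$ that includes the whole space. Define

$$V_i(c,t)=\inf\{J(u):u\in B_i\text{ is feasible for }(\mathrm P_{c,t})\}\in\mathbb R\cup\{+\infty\}.$$

For every local solution $\bar u$ there is an index $i$ with

$$\bar u\in B_i,\qquad J(\bar u)=V_i(c,t). \tag{3.5}$$

## 4. Degenerate Equality Constraints

For $\lambda\in\mathbb R^k$ and $y\in Y$ put

$$q_l(x)=\lambda\cdot\partial_y^2a_l(x,y(x)),\qquad \mu_{\lambda,y}=\sum_{l=0}^{l_0}q_l\,\sigma_l.$$

We call $y$ *flat* if there is $\lambda\ne0$ such that $\lambda\cdot(F^e)'(y)$ vanishes on $Y$ and $\mu_{\lambda,y}=0$.

We need some facts about the o-minimal structures $\mathbb R_{\rm an}\subset\mathbb R_{\rm an,exp}$ [15], [16]. Bounded subanalytic sets are definable in $\mathbb R_{\rm an}$, and so are restrictions of analytic functions to compact subanalytic sets. Both structures admit decompositions into cells of class $C^r$, for every finite $r$. We also use two further results.

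(O1) Let $R(\lambda,x)$ be a bounded definable function that is continuous in $x$. Then the set of parameters $\lambda$ splits into finitely many definable parts, over each of which $R$ is jointly continuous [15, Chapter 6, section 2].

(O2) If $R(\lambda,x)$ is definable in $\mathbb R_{\rm an}$ and integrable in $x$, then $\int R(\lambda,x)\,dx$ is definable in $\mathbb R_{\rm an,exp}$ [13], [14]. The same holds for integrals over a face, since a face decomposes into finitely many definable graphs.

**PROPOSITION 4.1.** *The set $\mathcal N=\{F^e(y):y\text{ is flat}\}$ has measure zero in $\mathbb R^k$.*

*Proof. Step 1: a reduction.* Sort the pairs $(\lambda,y)$ in the definition of flatness according to the set $I$ of indices $l$ for which $\lambda\cdot\partial_y^2a_l\equiv0$ on $D_l\times\mathbb R$. Fix $I$. Let $\Lambda_I$ be the subspace of all vectors for which these identities hold for $l\in I$, and let $\Pi$ be the orthogonal projection onto $\Lambda_I$.

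It suffices to show that the corresponding values $\Pi F^e(y)$ form a null subset of $\Lambda_I$. For $l\in I$ the function $\Pi a_l$ is affine in $y$, so its integral can be absorbed into the term $\theta(\ell y)$. We replace $F^e$ by $\Pi F^e$ and discard these indices. We may thus assume

$$\lambda\cdot\partial_y^2a_l\not\equiv0\ \text{ on }D_l\times\mathbb R\quad\text{for every remaining }l. \tag{4.1}$$

We may also fix an integer $M$ and assume $\|y\|_\infty\le M$.

*Step 2: flat states lie in finitely many definable families.* Take a cell decomposition of $\mathbb R^k\times\mathbb R^n\times\mathbb R$ compatible with the sets $\mathbb R^k\times D_l\times\mathbb R$ and

$$A_l=\{(\lambda,x,\eta):x\in D_l,\ |\eta|\le M,\ \lambda\cdot\partial_y^2a_l(x,\eta)=0\}.$$

For fixed $\lambda$ it induces a cell decomposition of $D_l$. The cells of dimension $\dim D_l$ have dense union.

Over such a cell the fiber of $A_l$ contains no band, by (4.1) and analyticity. It is therefore a finite union of disjoint continuous graphs. Since $y$ is continuous and the cell is connected, $y$ coincides there with one of these graphs. There are finitely many ways to choose the graphs, and the choice determines $y$ on $D_l$ by continuity.

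Existence of a continuous extension is a definable condition on $\lambda$, and the extension is definable. So it suffices to treat one set $W\subset\mathbb R^k$ and functions $R_l:W\times D_l\to[-M,M]$, definable in $\mathbb R_{\rm an}$ and continuous in $x$, such that

$$\lambda\cdot\partial_y^2a_l(x,R_l(\lambda,x))=0\quad\text{on }W\times D_l. \tag{4.2}$$

The pairs to be considered satisfy $\lambda\in W$ and $y=R_l(\lambda,\cdot)$ on each remaining $D_l$. By (O1) we may assume that the $R_l$ are jointly continuous.

*Step 3: Sard's theorem in finite dimension.* By Lemma 2.2 there are finite dimensional spaces $Z_1\subset Z_2\subset\dots\subset Y_0$ whose union is dense in $Y$. On $W\times Z_i$ define

$$\Psi(\lambda,z)=\sum_l\int_{D_l}\big[a_l(x,R_l)+\partial_ya_l(x,R_l)(z-R_l)\big]\,d\sigma_l+\theta(\ell z).$$

The sum is affine in $z$. Its coefficients are definable by (O2), because the elements of $Y_0$ are analytic near $\bar\Omega$. Hence $W$ splits into finitely many $C^r$ cells $W'$ such that $\Psi$ is of class $C^r$ on $W'\times Z_i$. We take $r=\dim Z_i+1$.

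We claim that $\lambda\cdot\partial_\lambda\Psi=0$ on each $W'\times Z_i$. Let $\lambda(\tau)$ be a definable $C^1$ curve in $W'$. For fixed $x$, the function $\tau\mapsto R_l(\lambda(\tau),x)$ is continuous, and it is $C^1$ outside a finite set. Let $\psi(\tau,x)$ denote the expression in square brackets. Outside that finite set,

$$\partial_\tau\psi=\partial_y^2a_l(x,R_l)(z-R_l)\,\partial_\tau R_l .$$

Thus (4.2) gives $\partial_\tau(\lambda\cdot\psi)=\lambda'\cdot\psi$. As $\psi$ is bounded and continuous in $\tau$, we may integrate in $\tau$ and $x$. We obtain $(\lambda\cdot\Psi)'=\lambda'\cdot\Psi$, which proves the claim.

Now let $(\lambda,y)$ be one of our pairs. The bounded linear map

$$z\mapsto\Big(\sum_l\int_{D_l}\partial_ya_l(x,y)z\,d\sigma_l,\ \ell z\Big)$$

has finite dimensional range. So, for some $i$, there is $z\in Z_i$ with the same image as $y$. Then $\Psi(\lambda,z)=F^e(y)$. Moreover, $\lambda\cdot\partial_z\Psi(\lambda,z)$ is the restriction of $\lambda\cdot(F^e)'(y)$ to $Z_i$, and hence is zero.

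Thus $\lambda$ annihilates the range of $d\Psi(\lambda,z)$, and $F^e(y)$ is a critical value of $\Psi$ on some $W'\times Z_i$. Sard's theorem, applied to these countably many maps, completes the proof. □

A symmetric bilinear form has *infinite rank* on a linear space if its restrictions to finite dimensional subspaces have unbounded rank. This property survives passing to a subspace of finite codimension, and it survives adding a form of finite rank. Functions defined on a part of $\Gamma$ are extended by zero.

**PROPOSITION 4.2.** *Let $y=y_u$, let $\mu=\mu_{\lambda,y}\ne0$, and let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. Then the form $Q(h,h')=\int z_hz_{h'}\,d\mu$ has infinite rank on $L^\infty(\Gamma_0)$.*

*Proof.* We may shrink $\Gamma_0$, so assume that it lies in one face, say $D_1$. Let $r$ be an analytic defining function of $\Gamma$ near $\Gamma_0$, positive in $\Omega$. There are three cases.

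*Case 1: $q_1=0$ on $\Gamma_0$ and $q_0\equiv0$.* Then $\mu$ has a nonzero bounded density on $\Gamma\setminus\Gamma_0$ and vanishes elsewhere. It suffices to show that the traces of the functions $z_h$, $h\in L^\infty(\Gamma_0)$, are dense in $L^2(\Gamma\setminus\Gamma_0)$.

Let $\psi$ be orthogonal to them. Solve $-\Delta\phi+\phi=0$, $\partial_\nu\phi-\beta\phi=\psi$ in $H^1(\Omega)$. Green's formula gives $\int_{\Gamma_0}\gamma h\phi\,dS=0$ for all $h$. Hence $\phi=\partial_\nu\phi=0$ on $\Gamma_0$. The extension of $\phi$ by zero across $\Gamma_0$ is a solution, so it is analytic. Thus $\phi=0$ and $\psi=0$.

*Case 2: $q_1=0$ on $\Gamma_0$ and $q_0\not\equiv0$.* We first find a ball $B$ centered on $\Gamma_0$, with $B\cap\Gamma\subset\Gamma_0$, an integer $\kappa\ge0$ and a sign such that

$$\pm q_0\ge C^{-1}r^\kappa\quad\text{in }B\cap\Omega. \tag{4.3}$$

Near a point $(x_0,y(x_0))$ with $x_0\in\Gamma_0$, write $\lambda\cdot\partial_y^2a_0(x,\eta)=r(x)^iP(x,\eta)$. Here $P$ is analytic and does not vanish identically on $\{r=0\}$. Shrink $\Gamma_0$ accordingly. If $P(x,y(x))\ne0$ at some point of $\Gamma_0$, then (4.3) follows by continuity.

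Otherwise let $j\ge1$ be the least integer such that $\partial_\eta^jP(x,y(x))\not\equiv0$ on $\Gamma_0$. It exists by analyticity. Apply the implicit function theorem to $\partial_\eta^{j-1}P(x,y(x))=0$. It shows that $y|_\Gamma$ is analytic near some point of $\Gamma_0$.

By analytic boundary regularity for the Dirichlet problem [22], $y$ extends analytically across $\Gamma$ near this point, and so does $q_0$. Since $q_0$ is analytic and not identically zero in the connected set $\Omega$, we have $q_0=r^\kappa\tilde q$ with $\tilde q\not\equiv0$ on $\Gamma$. Centering $B$ at a point where $\tilde q\neq0$ gives (4.3).

Next let $Z$ be a derivative of high order of the fundamental solution of $-\Delta+1$. We can arrange that

$$\epsilon^sZ(\epsilon w)\to Z_*(w)\quad\text{locally uniformly for }w\ne0\text{ as }\epsilon\to0,$$

where $Z_*\ne0$ is harmonic and homogeneous of degree $-s$, and $2s>n+\kappa$. In particular $|Z(w)|\le C|w|^{-s}$ on bounded sets.

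Choose distinct points $\xi_1,\dots,\xi_d\in B\cap\Gamma$, with $d$ arbitrary. Put

$$Z^i(x)=Z(x-\xi_i-\epsilon\nu(\xi_i)),\qquad h_i=\gamma^{-1}(\partial_\nu Z^i-\beta Z^i)\chi_{\Gamma_0}.$$

For small $\epsilon>0$ the poles lie outside $\bar\Omega$. The Robin data of $z_{h_i}-Z^i$ vanish on $\Gamma_0$ and are bounded uniformly in $\epsilon$. Hence $z_{h_i}=Z^i+O(1)$ uniformly on $\bar\Omega$.

Let $n_i$ be the norm of $Z^i$ in $L^2(|\mu|)$. Rescaling around $\xi_i$ and using (4.3) gives

$$n_i^2\ge C^{-1}\epsilon^{n+\kappa-2s}\to\infty.$$

So the norm of $z_{h_i}/n_i$ in $L^2(|\mu|)$ tends to one, while this function tends to zero uniformly outside each neighborhood of $\xi_i$. Since $\mu=\pm|\mu|$ in $B$, the matrix $Q(h_i,h_j)/(n_in_j)$ tends to $\pm\mathrm{Id}$. Thus the rank is at least $d$.

*Case 3: $q_1\not\equiv0$ on $\Gamma_0$.* Choose $B$ such that $B\cap\Gamma\subset\Gamma_0$ and $\pm q_1\ge C^{-1}$ there. Use the same functions, with $2s>n$.

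By the maximum principle in a half-space, $Z_*$ does not vanish identically on any hyperplane that misses the origin. Rescaling therefore gives

$$\int_{B\cap\Gamma}|q_1|(Z^i)^2dS\ge C^{-1}\epsilon^{n-1-2s},\qquad \int_\Omega|q_0|(Z^i)^2dx\le C\epsilon^{n-2s}.$$

The volume term is negligible, and the normalized matrix again tends to $\pm\mathrm{Id}$. □

**THEOREM 4.3.** *Let $E(u)\notin\mathcal N$, and let $\lambda\ne0$ satisfy $\lambda\cdot E'(u)=0$. Let $\Gamma_0\subset\Gamma$ be nonempty and relatively open. Then $\lambda\cdot E''(u)$ has infinite rank on every linear subspace of $L^\infty(\Gamma_0)$ that is dense in $L^p(\Gamma_0)$.*

*Proof.* By Lemma 2.2, $\lambda\cdot(F^e)'(y_u)$ vanishes on $Y$. Since $y_u$ is not flat, $\mu_{\lambda,y_u}\ne0$. The second derivatives of $u\mapsto y_u$ take values in $Y$. So the chain rule reduces to

$$\lambda\cdot E''(u)(h,h')=\int z_hz_{h'}\,d\mu_{\lambda,y_u}+\lambda\cdot\theta''(\ell y_u)(\ell z_h,\ell z_{h'}).$$

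The last term has finite rank, and both terms are continuous for the $L^p$ norm. Now apply Proposition 4.2. □

The next lemma turns this information into an open cone of attainable levels. For $k=0$ it is trivial, and we then put $\mathcal N=\emptyset$.

**LEMMA 4.4.** *Let $X\subset\ker E'(u)$ be a linear subspace. Suppose that $\lambda\cdot E''(u)$ has infinite rank on $X$ whenever $\lambda\ne0$ and $\lambda\cdot E'(u)=0$. Then there is a finite dimensional subspace $X_1\subset X$ such that every $h_0\in\ker E'(u)$ is a limit of directions $h\in h_0+X_1$ with the following property.*

*(R) There is $C>0$ such that, for every $v\in L^\infty(\Gamma)$, every small $\eta>0$ and every small $s>0$ (depending on $v$ and $\eta$), each point within distance $\eta s$ of*

$$E(u)+s\big(E'(u)v+\tfrac12E''(u)h^2\big)$$

*equals $E(w)$ for a control*

$$w=u+\sqrt s\,(h+v_1)+s(v+v_2),\qquad v_1\in X_1,\quad\|v_1\|_\infty+\|v_2\|_\infty\le C\eta. \tag{4.4}$$

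*Proof.* Let $\Sigma$ be the set of unit vectors $\lambda$ with $\lambda\cdot E'(u)=0$. It is compact, and rank is lower semicontinuous. So there is a finite dimensional $X_1\subset X$ on which $\lambda\cdot E''(u)$ has rank at least $k$ for all $\lambda\in\Sigma$.

For each $\lambda\in\Sigma$, consider the $h\in h_0+X_1$ such that $\lambda\cdot E''(u)(h,\cdot)$ vanishes on $X_1$. They form an affine subspace of codimension at least $k$, or the empty set. Since $\dim\Sigma\le k-1$, the union of these sets is semialgebraic and of positive codimension.

For $h$ outside this union, the map

$$X_1\times L^\infty(\Gamma)\ni(v_1,v_2)\mapsto E''(u)(h,v_1)+E'(u)v_2\in\mathbb R^k$$

is onto. Let $\xi\mapsto(A_1\xi,A_2\xi)$ be a linear right inverse. Put

$$T_s(\xi)=\frac{E\big(u+\sqrt s(h+A_1\xi)+s(v+A_2\xi)\big)-E(u)}{s}-E'(u)v-\tfrac12E''(u)h^2 .$$

By Taylor's formula, $T_s(\xi)\to\xi+\frac12E''(u)(A_1\xi)^2$ uniformly on bounded sets as $s\to0$. For small $\eta$ and then small $s$, we have $|T_s(\xi)-\xi|\le\eta$ whenever $|\xi|\le2\eta$. By Brouwer's theorem, the image of this ball under $T_s$ contains the closed ball of radius $\eta$. □

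## 5. First Order Necessary Optimality Conditions

Let $K\subset\mathbb R^d$ and $V:K\to\mathbb R$ be arbitrary. We call $(\zeta,L)\in\mathbb R^d\times\mathbb R$ *admissible at* $x\in K$ if there is $\eta>0$ such that

$$V(x')\le V(x)+Ls\qquad\text{whenever }0<s<\eta,\quad x'\in K,\quad |x'-x-s\zeta|\le\eta s.$$

**LEMMA 5.1.** *For all $x\in K$ outside a null set there is $\lambda\in\mathbb R^d$ such that $L+\lambda\cdot\zeta\ge0$ for every pair admissible at $x$.*

*Proof.* Only points with an admissible pair matter. At such a point we can choose the pair and $\eta$ rational, with $L\ge0$, $\zeta\ne0$ and $\eta\le|\zeta|/2$. By countability it suffices to treat a subset $K_1$ on which these data are fixed, $V$ is bounded, and $\operatorname{diam}K_1<\eta|\zeta|/2$.

Let $\mathcal C$ be the convex cone generated by the closed ball with center $\zeta$ and radius $\eta$. Suppose that $x,x'\in K_1$ and $0\ne x'-x\in\mathcal C$. Then $|x'-x-s\zeta|\le\eta s$ for some $s\in(0,\eta)$, and $\zeta\cdot(x'-x)\ge s|\zeta|^2/2$. Hence

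$$\tilde V(x)=V(x)-2L\,\zeta\cdot x/|\zeta|^2$$

satisfies $\tilde V(x')\le\tilde V(x)$. The function

$$\hat V(x')=\min\Big\{\sup_{K_1}\tilde V,\ \inf\{\tilde V(x):x\in K_1,\ x'-x\in\mathcal C\}\Big\}$$

is a bounded extension of $\tilde V$ to $\mathbb R^d$ that is nonincreasing along $\mathcal C$. After a linear change of coordinates it is monotone in each variable. Such a function is Fréchet differentiable almost everywhere [11].

So at almost every $x\in K_1$ there is $\lambda$ such that

$$V(x')=V(x)-\lambda\cdot(x'-x)+o(|x'-x|),\qquad x'\in K_1.$$

We may also assume that $x$ is a density point of $\bar K_1$. Let $(\zeta',L')$ be any pair admissible at $x$. By density there are points $x_s=x+s\zeta'+o(s)$ in $K_1$. Inserting them gives $-\lambda\cdot\zeta'\le L'$. □

**THEOREM 5.2.** *Assume the hypotheses of sections 2 and 3, including (A). For almost every $(c,t)\in\mathbb R^m\times(0,\infty)$, every local solution of $(\mathrm P_{c,t})$ has a Lagrange multiplier.*

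*Proof. Step 1: the exceptional set.* Write $x=(c,t)$. Let $e\in\mathbb R^{m+1}$ have its first $k$ components equal to zero and the others equal to one. Each $V_i$ is nonincreasing in the direction $e$.

The functionals $J$ and $G$ are $L^1$-continuous on bounded subsets of $L^\infty(\Gamma)$. Hence each strict sublevel set of $V_i$ is the projection of a Borel subset of $L^1(\Gamma)\times\mathbb R^{m+1}$. Such projections are Lebesgue measurable, so $V_i$ is measurable.

By Lebesgue's theorem on monotone functions and Fubini's theorem, $\limsup_{j\to\infty}j\,(V_i(x)-V_i(x+e/j))$ is finite at almost every $x$ where $V_i$ is finite. By monotonicity, each such point belongs to one of the sets

$$K_{i,M}=\{x:V_i(x)<\infty,\ \ V_i(x)\le V_i(x+\tau e)+M\tau\ \text{ for }0<\tau<1/M\},\qquad M\in\mathbb N.$$

We discard the remaining points at which some $V_i$ is finite. We also discard the null sets given by Lemma 5.1 for the functions $V_i|_{K_{i,M}}$, and the points with $c^e\in\mathcal N$.

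Let $\bar u$ be a local solution for a point $x$ that has not been discarded. Choose $i$ as in (3.5), and $M$ with $x\in K_{i,M}$. All derivatives below are taken at $\bar u$.

*Step 2: the linearized problem admits an exact penalty.* Define

$$\pi(h)=\max\Big\{\operatorname{dist}_{L^\infty}(\bar u+h,U_t),\ \max_{j>k}\big(G_j(\bar u)+G_j'h-c_j\big)\Big\},\qquad\phi(h)=J'h+M\pi(h).$$

Both functions are convex and continuous, and both vanish at zero. We claim that

$$\phi(h)\ge0\qquad\forall h\in\ker E'. \tag{5.1}$$

Suppose that $\phi(h)<0$ for some $h\in\ker E'$. By Theorem 4.3 and Lemma 4.4 with $X=\ker E'$, we may assume that $h$ has property (R). Put $\zeta=(\frac12E''h^2,0)\in\mathbb R^{m+1}$. Take $\eta$ so small that $\phi(h+v_1)\le\phi(h)/2$ for every $v_1$ allowed in (4.4).

Let $x'=(c',t')\in K_{i,M}$ satisfy $|x'-x-s\zeta|\le\eta s$, with $s$ small. Property (R) with $v=0$ provides $w\in B_i$ with $E(w)=(c')^e$. By Taylor's formula and the convexity of $\pi$, this control is feasible for the parameter $x'+\tau e$, where

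$$\tau=\sqrt s\,\pi(h+v_1)+C's$$

and $C'>0$ does not depend on $s$ or $x'$. Therefore

$$V_i(x')\le V_i(x'+\tau e)+M\tau\le J(w)+M\tau\le V_i(x)+\tfrac12\sqrt s\,\phi(h)+O(s).$$

So $(\zeta,L)$ is admissible at $x$ for every real $L$. This contradicts Lemma 5.1 and proves (5.1).

*Step 3: the multiplier.* For $\xi\in\mathbb R^m$ let

$$\psi(\xi)=\inf\{J'h:\ \bar u+h\in U_t,\ \ E'h=\xi^e,\ \ G_j(\bar u)+G_j'h\le c_j+\xi_j\ \ (j>k)\}.$$

This function is convex. If $h$ is feasible in the infimum, choose $h_0$ with $E'h_0=\xi^e$ and $\|h_0\|_\infty\le C|\xi|$. This is possible because $E'$ has a bounded right inverse on its range. Applying (5.1) to $h-h_0$ gives $\psi(\xi)\ge-C|\xi|$, with another constant $C$. In particular $\psi(0)=0$.

It follows that $\psi$ has a subgradient $-\lambda$ at zero. Thus $J'h+\lambda\cdot\xi\ge0$ for all feasible pairs $(h,\xi)$. Taking $h=0$ gives the sign and complementarity conditions in (3.4). Taking $h=u-\bar u$ and $\xi=G'h$ gives the variational inequality. □

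## 6. Second Order Necessary Optimality Conditions

Let $\bar u$ be feasible for $(\mathrm P_{c,t})$. Its *critical cone* $C_{\bar u}$ consists of all $h\in L^\infty(\Gamma)$ such that

$$\begin{gathered}h\ge0\text{ where }\bar u=u_a-t,\qquad h\le0\text{ where }\bar u=u_b+t,\\ E'(\bar u)h=0,\qquad G_j'(\bar u)h\le0\ \text{ if }j>k\text{ and }G_j(\bar u)=c_j,\qquad J'(\bar u)h\le0.\end{gathered}$$

If $\lambda$ is a multiplier, the last inequality can be replaced by the conditions $H_uh=0$ a.e. and $\lambda_jG_j'(\bar u)h=0$ for $j>k$. So this is the cone used in [10, Theorem 5.2].

Let $C^0_{\bar u}$ be the convex cone of those $h\in C_{\bar u}$ for which $\bar u+\delta h\in U_t$ for some $\delta>0$. The following polyhedricity property is known [25]. We include a short proof.

**LEMMA 6.1.** *Every $h\in C_{\bar u}$ is the limit, boundedly and almost everywhere, of elements of $C^0_{\bar u}$.*

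*Proof.* Put

$$A_\epsilon=\{h=0\}\cup\{h>0,\ \bar u\le u_b+t-\epsilon\}\cup\{h<0,\ \bar u\ge u_a-t+\epsilon\}.$$

As $\epsilon\downarrow0$, these sets increase to $\Gamma$ up to a null set. Let $T\psi=(J'(\bar u)(\psi h),G'(\bar u)(\psi h))\in\mathbb R^{m+1}$. The subspaces $T(L^\infty(A_\epsilon))$ are nested, so they coincide for all $\epsilon\le\epsilon_0$.

By (3.2), $T\chi_{A_\epsilon}\to T1$. Hence there are $\psi_\epsilon\in L^\infty(A_{\epsilon_0})$ with $\|\psi_\epsilon\|_\infty\to0$ and $T(\chi_{A_\epsilon}+\psi_\epsilon)=T1$. For small $\epsilon$ the functions $(\chi_{A_\epsilon}+\psi_\epsilon)h$ belong to $C^0_{\bar u}$, and they converge to $h$ as required. □

**THEOREM 6.2.** *Assume the hypotheses of sections 2 and 3, including (A), and fix any $t>0$. For almost every $c\in\mathbb R^m$ the following holds. Let $\bar u$ be a local solution of $(\mathrm P_{c,t})$ that satisfies one of the conditions*

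*(i) $u_a-t<\bar u<u_b+t$ a.e. on some nonempty relatively open set $\Gamma_0\subset\Gamma$;*

*(ii) $E'(\bar u):L^\infty(\Gamma)\to\mathbb R^k$ is onto.*

*Then there is a Lagrange multiplier $\lambda$ such that*

$$\mathcal L_\lambda''(\bar u)h^2\ge0\qquad\forall h\in C_{\bar u}. \tag{6.1}$$

*The same $\lambda$ can be used for all global solutions that satisfy (i) or (ii).*

Condition (i) does not involve the state constraints. Condition (ii) involves neither the inequality constraints nor the active set of the control, so it allows bang-bang solutions.

*Proof.* Discard the levels with $c^e\in\mathcal N$. Also discard the null sets given by Lemma 5.1 for the functions $V_i(\cdot,t)$, each restricted to the set where it is finite. Choose $i$ as in (3.5), and let $\lambda$ be the vector that the lemma provides at $c$. It depends only on $i$ and $c$. Taking $B_i=L^1(\Gamma)$ will therefore give the last assertion. Derivatives are again taken at $\bar u$.

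In case (ii) put $X=\{0\}$. In case (i) let

$$\Gamma^\epsilon=\{x\in\Gamma_0:u_a-t+\epsilon\le\bar u\le u_b+t-\epsilon\},\qquad X=\Big\{h\in\bigcup_{\epsilon>0}L^\infty(\Gamma^\epsilon):J'h=0,\ G'h=0\Big\}.$$

The union is dense in $L^p(\Gamma_0)$, and $X$ has finite codimension in it. By Theorem 4.3, Lemma 4.4 applies in case (i). In case (ii) its hypothesis is vacuous. Since $X\subset C^0_{\bar u}$, the directions with property (R) are dense in $C^0_{\bar u}$.

Fix such a direction $h$. Let $v=\alpha(u-\bar u)$, where $\alpha>0$ and $u$ is an interior point of $U_t$ in $L^\infty(\Gamma)$. Choose $\xi\in\mathbb R^m$ with $\xi_j=0$ for $j\le k$ and $\xi_j>0$ for the active inequality constraints. The other components of $\xi$ are arbitrary. We claim that every pair

$$\zeta=G'v+\tfrac12G''h^2+\xi,\qquad L>J'v+\tfrac12J''h^2$$

is admissible for $V_i(\cdot,t)$ at $c$.

Let $|c'-c-s\zeta|\le\eta s$. Take the control $w$ from (4.4), based at $\bar u$, with $E(w)=(c')^e$. It is the average of

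$$\bar u+3\sqrt s\,h,\qquad\bar u+3\sqrt s\,v_1,\qquad\bar u+3s(v+v_2).$$

For small $\eta$ and $s$, each of these lies in $U_t$. For the second one, note that a finite dimensional subspace $X_1\neq\{0\}$ of $X$ is contained in a single space $L^\infty(\Gamma^\epsilon)$. For the third, $u+v_2/\alpha\in U_t$. Hence $w\in U_t\cap B_i$.

For an active inequality constraint we have $G_j'(h+v_1)\le0$. If $\eta$ and then $s$ are small, it follows that

$$G_j(w)\le c_j+s\big(G_j'v+\tfrac12G_j''h^2+O(\eta)\big)+o(s)\le c_j+s(\zeta_j-\eta)\le c_j'.$$

The inactive constraints hold by continuity. In the same way, $J'(h+v_1)\le0$ gives $J(w)\le J(\bar u)+Ls$. Thus $V_i(c',t)\le V_i(c,t)+Ls$, which proves the claim.

Lemma 5.1 now yields

$$\alpha\,\mathcal L_\lambda'(\bar u)(u-\bar u)+\tfrac12\mathcal L_\lambda''(\bar u)h^2+\lambda\cdot\xi\ge0.$$

Letting $\alpha\to\infty$ gives the variational inequality in (3.4) for interior points $u$, and hence for all $u\in U_t$. Varying $\xi$ gives the sign and complementarity conditions. Letting $\alpha$ and $\xi$ tend to zero gives $\mathcal L_\lambda''(\bar u)h^2\ge0$. This inequality extends to $C^0_{\bar u}$ by density, and then to $C_{\bar u}$ by Lemma 6.1 and (3.3). □

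**COROLLARY 6.3.** *In addition to the hypotheses of sections 2 and 3, assume that*

$$b=b_0(x,y)+u,\qquad g=g_0(x,y)+\tfrac\kappa2u^2,\quad\kappa>0.$$

*Let $u_a,u_b$ be continuous, and let $f_y$ and $\partial_yg_0$ be bounded for bounded $y$. Suppose that each measure $F_j'(y)$ is a sum of bounded densities on $\Omega$ and $\Gamma$ and of finitely many point masses in $\Omega$. Then, for almost every $t>0$ and almost every $c\in\mathbb R^m$ (outside a null set depending on $t$), every local solution of $(\mathrm P_{c,t})$ has a Lagrange multiplier satisfying (6.1).*

*Proof.* If $k=0$, condition (ii) holds. So let $k\ge1$, and fix $t$ such that the exceptional set of Theorem 5.2 has a null section at $t$. Only finitely many controls coincide with one of the bounds on each component of $\Gamma$. Discard the levels for which one of these controls is feasible, together with the exceptional levels of Theorems 5.2 and 6.2.

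A local solution $\bar u$ at a remaining level has a multiplier. By (3.2) and (3.4), $\bar u$ is the pointwise projection of $-\varphi/\kappa$ onto $[u_a-t,u_b+t]$. After subtracting fundamental solutions with poles in $\Omega$, equation (3.1) has bounded data. So $\varphi$ is continuous on $\Gamma$, and hence so is $\bar u$.

As $\bar u$ is not one of the excluded controls, it lies strictly between the bounds at some point. Thus (i) holds. □

Outside this class, we have not decided whether (6.1) holds at almost every level for solutions that satisfy neither (i) nor (ii).

## 7. A Counterexample with Smooth Data

Smooth maps with many critical values go back to [19] and [6]. In the following example the critical points are also optimal controls.

**THEOREM 7.1.** *Let $\Omega$ be the unit ball, $b=u$, $u_a=u_b=0$ and $k=m=2$. There are a cost integrand $g(x,y)$ of class $C^\infty$, with $f=0$, and constraints of the form (A) with $C^\infty$ integrands, such that the following holds for a set of $(c,t)$ of positive measure. Problem $(\mathrm P_{c,t})$ has a global solution $\bar u$ with $\|\bar u\|_\infty<t$ and with no Lagrange multiplier.*

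*Proof.* We encode the binary digits of $c$ in the state. Put $S_i=\{i^3+1,\dots,i^3+i\}$ for $i\ge1$. Let $T$ be the set of positive integers outside these blocks. The digits in $T$ will come from a boundary integral. Those in the blocks will come from the term $\theta(\ell y)$.

*Step 1: the boundary integrals.* Choose $\xi_j\in\Gamma$ and $\varrho_j=\varrho\,(j+1)^{-2}$, $j\ge0$, such that the balls $B(\xi_j,8\varrho_j)$ are disjoint. This is possible for small $\varrho$. Let $\chi\geq0$ be a smooth cutoff, equal to one on $B(0,1)$ and to zero outside $B(0,2)$. Put

$$\chi_{j,r}(x)=\chi\Big(\frac{x-\xi_j}{r\varrho_j}\Big),\qquad \bar\chi_j=\chi_{j,1}\Big/\int_\Gamma\chi_{j,1}\,dS.$$

Enumerate $\{0,1\}^2$ as $d^0,\dots,d^3$. Choose a compactly supported smooth $\omega:\mathbb R\to[0,1]^2$ with $\omega=d^e$ on $[e-\frac14,e+\frac14]$ for $e=0,\dots,3$. Choose a smooth $\omega_0:\mathbb R\to[0,1]$ that vanishes at $0,1,2,3$ and equals one at distance at least $\frac18$ from these points. Define

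$$I(y)=\sum_{j\in T}2^{-j}\!\int_\Gamma\bar\chi_j\,\omega(y/\varrho_j^3)\,dS,\qquad P(y)=\sum_{j\in T}2^{-\sqrt j}\!\int_\Gamma\chi_{j,2}\,\omega_0(y/\varrho_j^3)\,dS,$$

and $\ell y=\int_\Gamma\bar\chi_0y\,dS$. The integrands of $I$ and $P$ are of class $C^\infty$, since each differentiation costs only a power of $j$.

The boundary functions

$$\rho\,\chi_{0,4}+\sum_{j\in T}e_j\varrho_j^3\chi_{j,4},\qquad\rho\in[0,1],\quad e_j\in\{0,1,2,3\}, \tag{7.1}$$

form a bounded set in $C^2(\Gamma)$. They are therefore traces of states whose controls are bounded by some $t_0$. We take $t\in[t_0+1,t_0+2]$.

There is $\delta_0>0$ with the following property for all $u\in U_{t_0+2}$ and all $N$:

$$P(y_u)<\delta_04^{-\sqrt N}\ \Longrightarrow\ \int_\Gamma\bar\chi_j\,\omega(y_u/\varrho_j^3)\,dS\in\{0,1\}^2\quad\text{for all }j\in T,\ j\le N. \tag{7.2}$$

Indeed, suppose the conclusion fails for some $j$. The cap $\Gamma\cap B(\xi_j,2\varrho_j)$ is connected. So at one of its points $y_u/\varrho_j^3$ has distance at least $\frac14$ from $\{0,1,2,3\}$. By the uniform Hölder bound of Lemma 2.1, the distance is at least $\frac18$ on a part of the cap of measure at least $C^{-1}j^{-C}$. Hence $P(y_u)\ge C^{-1}j^{-C}2^{-\sqrt j}\ge\delta_04^{-\sqrt N}$, for a suitable $\delta_0$.

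*Step 2: the curve $\theta$.* Call $[0,1]$ the interval of generation zero. Divide each interval of generation $i-1$ into $2\cdot4^i+1$ equal closed parts. The even-numbered parts are the intervals of generation $i$. Their length $r_i$ satisfies $2^{-4i^2}\le r_i\le2^{-i^2}$.

Let $\mathcal D_i$ be the set of sums $\sum_{j\in S_i}2^{-j}\varepsilon_j$ with $\varepsilon_j\in\{0,1\}$. Label the $4^i$ children of each interval of generation $i-1$ bijectively by $\mathcal D_i^2$.

Define $\theta_i:\mathbb R\to\mathbb R^2$ as follows. On an interval of generation $i$ it equals the label. Outside the intervals of generation $i-1$ it is zero. On each odd-numbered part it joins the two adjacent values by changing first one coordinate and then the other, using a fixed smooth monotone profile that is flat at its ends.

Both coordinates of $\theta_i$ lie in $[0,\max\mathcal D_i]$, and at every point at least one of them belongs to $\mathcal D_i$. Also $|\theta_i^{(N)}|\le C_N2^{-i^3}r_i^{-N}$. Therefore $\theta=\sum_i\theta_i$ is of class $C^\infty$. We set

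$$F^e(y)=I(y)+\theta(\ell y).$$

*Step 3: the levels.* Let $K$ consist of the points of $(0,1)^2$ whose coordinates are not dyadic and each have a nonzero binary digit in every block $S_i$. Its measure is $\prod_i(1-2^{-i})^2>0$.

For $c\in K$, the blocks of digits of $c$ label a nested sequence of intervals. Let $\rho_c$ be their common point. In (7.1) take $\rho=\rho_c$, and choose $e_j$ so that $d^{e_j}$ is the $j$-th pair of digits of $c$. The resulting state $\bar y$, with control $\bar u$, satisfies

$$F^e(\bar y)=c,\qquad P(\bar y)=0,\qquad \ell\bar y=\rho_c.$$

Now let $u$ be any feasible control for $(\mathrm P_{c,t})$. Put $\rho=\ell y_u$ and $\delta_i=\delta_04^{-(i+2)^{3/2}}$ for $i\ge1$. We claim that

$$P(y_u)<\delta_i\ \Longrightarrow\ |\rho-\rho_c|\le r_i. \tag{7.3}$$

Apply (7.2) with $N=(i+2)^3$. Suppose that $\rho$ lies in no interval of generation $l$, for some least $l\in\{1,\dots,i\}$. Then $\theta_{l'}(\rho)\in\mathcal D_{l'}^2$ for $l'<l$, and $\theta_{l'}(\rho)=0$ for $l'>l$. One coordinate of $\theta_l(\rho)$ belongs to $\mathcal D_l$.

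That coordinate of $c=F^e(y_u)$ equals $\sum_{j\le N}2^{-j}\varepsilon_j$ plus a remainder in $[0,2^{-N}]$. Here $\varepsilon_j\in\{0,1\}$, and $\varepsilon_j=0$ on $S_{l+1}\subset\{1,\dots,N\}$. As the coordinate is not dyadic, the $\varepsilon_j$ are its digits. This contradicts $c\in K$.

So $\rho$ lies in an interval of generation $i$. Reading the first $(i+1)^3$ digits of both coordinates in the same way shows that this interval and its ancestors carry the labels given by $c$. This proves (7.3).

*Step 4: optimality.* The quotients $r_i/\delta_{i+1}$ are bounded, and $\ell y_u$ is bounded on $U_{t_0+2}$. Hence (7.3) gives a constant $M$, independent of $c$ and $t$, such that

$$|\ell y_u-\rho_c|\le MP(y_u)$$

for all feasible $u$. Take $J(u)=\ell y_u+MP(y_u)$. Then $J(u)\ge\rho_c=J(\bar u)$, so $\bar u$ is a global solution.

The derivatives $\omega'$ and $\omega_0'$ vanish at $0,1,2,3$, and $\theta'(\rho_c)=0$. Hence $G'(\bar u)=0$ and $J'(\bar u)h=\ell z_h$. The last expression is positive for $h=1$. Since $\|\bar u\|_\infty<t$, condition (3.4) cannot hold. □
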